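\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pf}[2]{\langle #1,#2\rangle}

\title{Facility Location Games with Entrance Fees:\\ the Optimal Randomized Total Cost Ratio for One Facility\\ and a Polynomial Lower Bound for Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the entrance fee model of Ma, Xiao, Bai and Khoussainov, each of $n$ agents on a line pays her distance to a facility plus a fee that depends on the facility's location. Let $r_e$ be the ratio of the largest fee to the smallest. For one facility and the total cost, they obtain a deterministic approximation ratio of $3-\frac{4}{r_e+1}$ and a randomized ratio of $3-\frac2n$. We give a universally strategyproof mechanism with ratio $2-\frac1{r_e}$. Its worst case over all fee functions and all $n$ is $2$, which is best possible. We also show that their deterministic ratios are optimal at every finite $r_e>1$ for the total cost (one facility, even $n$), and at every finite $r_e\ge2$ for the maximum cost (one or two facilities, more agents than facilities). For two facilities and the total cost, we raise the randomized lower bound from $2$ to $\Omega(\min\{n^{1/3},r_e^{1/5}\})$. So no constant ratio is possible, unlike in the classical model. If the fee function is $\lambda$-Lipschitz with $\lambda\le1$, we achieve ratio $4+3\lambda$.
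\end{abstract}

\section{Introduction}

In a facility location game, agents report positions on the real line and a mechanism decides where to open facilities. The mechanism should be \emph{strategyproof}, so that no agent gains from a false report. It should also approximately minimize the total cost (the utilitarian objective) or the maximum cost (the egalitarian objective).

Moulin \cite{moulin} characterized strategyproof rules for single-peaked preferences, and Procaccia and Tennenholtz \cite{pt} began the study of their approximation ratios. In the classical model an agent's cost is her distance to the closest facility, and the median minimizes the total cost of one facility. For two facilities the best deterministic ratio is $n-2$ \cite{pt,ft}, whereas the randomized Proportional mechanism of Lu et al.\ \cite{lu} has ratio $4$. Ma and Peng \cite{mapeng} recently lowered this to $11/3$ and proved a lower bound of $(1+\sqrt2)/2$. Jia \cite{jia} lowered it further to about $3.519$.

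In a well-studied variant, facilities may only be opened at given candidate locations. For one facility and the total cost, Feldman, Fiat and Golomb \cite{ffg} show that the best ratios on the line are $3$ for deterministic and $2$ for randomized mechanisms. The latter is attained by their \emph{spike} mechanism. Tang et al.\ \cite{tang} and Walsh \cite{walsh} treat the maximum cost and the two-facility game, where their upper bound for the total cost is $2n-3$.

\smallskip\noindent
\textbf{Facility location games with entrance fees.}
Ma et al.\ \cite{ma} let a facility at $\ell$ charge each of its users a fee $e(\ell)$. The classical model is the case $e=0$, and candidate locations are the case $e(\ell)\in\{0,+\infty\}$. Their bounds depend on the ratio $r_e$ of the largest to the smallest fee; see Table~\ref{tab}.\footnote{We compare with the revised version of \cite{ma} and follow its numbering. An earlier version lists two bounds that the revision no longer claims: a deterministic lower bound of $3-\frac4{r_e+1}$ and a randomized upper bound of $2-\frac2{r_e+1}$. Theorem~\ref{thm:det} proves the first. The appendix shows that the second is false for $r_e$ close to $1$.}
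Three gaps in that paper concern us. For one facility, the randomized total cost ratio is only known to lie between $2$ and $3-\frac2n$. The deterministic upper and lower bounds differ at finite $r_e$. For two facilities, the randomized total cost ratio lies between $2$ and $O(n)$, a gap that Ma et al.\ single out as an open problem.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|l|c|c|}
\hline
Game & Bound & Ma et al.\ \cite{ma} & This paper\\\hline
One facility, & rand.\ upper & $\min\{3-\frac2n,\,3-\frac4{r_e+1}\}$ & $2-\frac1{r_e}$ (Thm.~\ref{thm:rand})\\
total cost & rand.\ lower, $r_e<\infty$ & below $\frac{1+\sqrt2}2$ & $\frac{3r_e}{2r_e+1}$ (Thm.~\ref{thm:randlb})\\
 & det.\ lower & $3-\frac{16}{r_e+5+\sqrt{r_e^2+10r_e-7}}$ & $3-\frac4{r_e+1}$, tight (Thm.~\ref{thm:det})\\\hline
Maximum cost & det.\ lower, $r_e\ge2$ & $\max\{2,\,3-\frac{28}{r_e+10+\sqrt{r_e^2+20r_e-12}}\}$ & $3-\frac2{r_e}$, tight (Thm.~\ref{thm:mc}, Prop.~\ref{prop:mc2})\\\hline
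Two facilities, & rand.\ lower & $2$ if $r_e=\infty$ & $\Omega(\min\{n^{1/3},r_e^{1/5}\})$ (Thm.~\ref{thm:two})\\
total cost & rand.\ upper$^\dagger$ & $O(n)$ & $4+3\lambda$ (Prop.~\ref{prop:lip})\\\hline
\end{tabular}
\caption{Approximation ratios of strategyproof mechanisms. The one-facility total cost lower bounds are for even $n$. The maximum cost row covers one and two facilities, with more agents than facilities. $^\dagger$For $\lambda$-Lipschitz fees with $\lambda\le1$.}
\label{tab}
\end{table}

\smallskip\noindent
\textbf{Contribution.}
For one facility, we run the median mechanism with probability $1/r_e$ and the spike lottery of \cite{ffg} otherwise. We prove that this has total cost ratio at most $2-\frac1{r_e}$. The worst case $2$ matches the known lower bound. For every $r_e>1$ the ratio is strictly below $3-\frac4{r_e+1}$, which we show to be the deterministic optimum. The spike lottery itself is not new. Our contribution is the mixture and an integral estimate that handles arbitrary fees.

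For two facilities, we show that no randomized strategyproof mechanism has a constant total cost ratio. The lower bound $\Omega(n^{1/3})$ needs only strategyproofness in expectation. It already holds for four candidate locations on a line, where, to our knowledge, no super-constant randomized lower bound was known either. Thus fees raise the optimal ratio by at most a constant factor for one facility, but by an unbounded factor for two. A constant ratio returns when fees change no faster than travel costs.

We do not determine the exact randomized ratio at a given finite $r_e>1$, and we do not close the two-facility gap between $n^{1/3}$ and $n$.

Section~\ref{sec:model} fixes the model and Section~\ref{sec:struct} collects three lemmas. Sections~\ref{sec:tc} and~\ref{sec:mc} treat one facility under the two objectives. Section~\ref{sec:two} treats two facilities, and Section~\ref{sec:con} lists open problems.

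\section{Model}\label{sec:model}

We use the model of \cite{ma}. The agents $N=\{1,\dots,n\}$ have private positions $\mathbf x=(x_1,\dots,x_n)\in\R^n$, and $x_{(j)}$ denotes the $j$th smallest position. An \emph{entrance fee function} $e:\R\to\R_{\ge0}\cup\{+\infty\}$, not identically $+\infty$, is public. An outcome is a tuple $\bm\ell$ of one or two locations, which may coincide. An agent at $x$ pays
\[
\cost(x,\bm\ell)=\min_{\ell\in\bm\ell}\bigl(|x-\ell|+e(\ell)\bigr).
\]
The sum and the maximum of the agents' costs are $TC(\mathbf x,\bm\ell)$ and $MC(\mathbf x,\bm\ell)$, with optimal values $OPT_{tc}$ and $OPT_{mc}$.

Let $e_{\max}$ and $e_{\min}$ be the supremum and the infimum of $e$. The \emph{max-min ratio} is $r_e=e_{\max}/e_{\min}$, where $r_e=1$ for constant $e$ and $r_e=+\infty$ if $e_{\min}=0<e_{\max}$. The \emph{optimal location} $x^*$ for a position $x$ is the location minimizing $\cost(x,\cdot)$. Ties go to the smallest fee and then to the rightmost location. As in \cite{ma}, we assume that $x^*$ exists for every $x$.

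For a given $e$, a mechanism $f$ maps each reported profile to an outcome or, if it is randomized, to a distribution over outcomes. Costs are then taken in expectation. The mechanism is \emph{strategyproof} if no agent can lower her cost by changing her own report. It is \emph{universally strategyproof} if it is a lottery, independent of the reports, over deterministic strategyproof mechanisms. Its \emph{approximation ratio} is the least $\gamma$ such that its objective value is at most $\gamma$ times the optimum on every profile. Our lower bounds do not assume anonymity.

\section{Structural Properties}\label{sec:struct}

\subsection{The Total Cost of an Agent's Optimal Location}

Fix a profile $\mathbf x$ and a location $o$ with finite fee, and let $b=e_{\max}-e(o)\in[0,+\infty]$. For $u\ge0$ put
\[
k_+(u)=|\{i:x_i>o+u\}|,\qquad k_-(u)=|\{i:x_i<o-u\}|,\qquad
\varphi_u(k)=\begin{cases}2(n-k),&u<b,\\ n-2k,&u\ge b.\end{cases}
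\]

\begin{lemma}\label{lem:int}
For $t\ge0$ and $y=o\pm t$,
\[
TC(\mathbf x,y^*)-TC(\mathbf x,o)\le\int_0^t\varphi_u\bigl(k_\pm(u)\bigr)\,du .
\]
\end{lemma}
\begin{proof}
Comparing $y^*$ with the locations $o$ and $y$ gives $\cost(y,y^*)\le e(o)+\min\{t,b\}$. The triangle inequality gives $\cost(x_i,y^*)\le|x_i-y|+\cost(y,y^*)$. So the left-hand side is at most
\[
\sum_{i\in N}\bigl(|x_i-y|-|x_i-o|\bigr)+n\min\{t,b\}
=\int_0^t\bigl(n-2k_\pm(u)\bigr)\,du+\int_0^{\min\{t,b\}}n\,du .\qedhere
\]
\end{proof}

\subsection{Deviations of Co-located Agents}

The next fact is the \emph{partial group strategyproofness} of Lu et al.\ \cite{lu}.

\begin{lemma}\label{lem:group}
Under a strategyproof mechanism, a set of agents with a common position $x$ cannot lower their cost by misreporting together.
\end{lemma}
\begin{proof}
Change their reports one at a time. Each change is a unilateral deviation of an agent at $x$, so it does not lower the expected cost at $x$.
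\end{proof}

For the one-facility lower bounds we split $N$ into two fixed nonempty groups, of equal size when the objective is the total cost. We write $\pf xy$ for the profile with the first group at $x$ and the second at $y$. For $1<\alpha<\infty$ let $d=1/(\alpha-1)$ and
\[
e_\alpha(\ell)=\begin{cases}d,&\ell\in\{-1,1\},\\ d+1,&\text{otherwise.}\end{cases}
\]
The max-min ratio of $e_\alpha$ is $\alpha$. Fee functions of this shape are used in \cite{ma}. We combine them with a profile of nearly indifferent agents, as in the lower bounds for candidate locations \cite{ffg,tang}.

\begin{lemma}\label{lem:side}
Let $f$ be a deterministic strategyproof one-facility mechanism for $e_\alpha$, and let $0<\epsilon<1$. Then $f\pf x\epsilon\ne-1$ for all $x$, or $f\pf{-\epsilon}y\ne1$ for all $y$.
\end{lemma}
\begin{proof}
The location $-1$ is the only minimizer of $\cost(-\epsilon,\cdot)$. So if $f\pf x\epsilon=-1$ for some $x$, Lemma~\ref{lem:group} forces $f\pf{-\epsilon}\epsilon=-1$. Likewise, $f\pf{-\epsilon}y=1$ forces $f\pf{-\epsilon}\epsilon=1$. These cannot both hold.
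\end{proof}

\section{Utilitarian Version with One Facility}\label{sec:tc}

Let $m_j$ be the mechanism that outputs $x_{(j)}^*$, and let $med=\lceil n/2\rceil$. Ma et al.\ prove that every $m_j$ is group strategyproof, and that $m_{med}$ has total cost ratio at most $3-\frac4{r_e+1}$ \cite[Theorems 1 and 2]{ma}.

\subsection{Deterministic Mechanisms}

We first show that this ratio cannot be improved without randomization.

\begin{theorem}\label{thm:det}
Let $1<\alpha<\infty$ and let $n$ be even. For the fee function $e_\alpha$, every deterministic strategyproof mechanism has total cost ratio at least $3-\frac4{\alpha+1}$.
\end{theorem}
\begin{proof}
Fix $0<\epsilon<1$. By Lemma~\ref{lem:side} and symmetry, we may assume $f\pf{-1}\epsilon\ne-1$. Measure the total cost of this profile in units of $n/2$. It is $2d+1+\epsilon$ at the location $-1$, it is $2d+3-\epsilon$ at $1$, and it is at least $2d+3+\epsilon$ elsewhere. Letting $\epsilon\to0$, the ratio is at least $\frac{2d+3}{2d+1}=3-\frac4{\alpha+1}$.
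\end{proof}

\subsection{Randomized Mechanisms}

The spike distribution of \cite{ffg} on the ranks $1,\dots,n$ has the cumulative distribution function
\[
F(k)=\frac{k}{2(n-k)}\quad\text{for }0\le k\le \tfrac n2,\qquad\quad
F(k)=1-\frac{n-k}{2k}\quad\text{for }\tfrac n2\le k\le n .
\]
Since $F(k)+F(n-k)=1$, the $k$ highest ranks also have total probability $F(k)$.

Let $\kappa=1-1/r_e$, so that $\kappa=1$ if $r_e=+\infty$. The mechanism \textsc{Median-Spike} draws a rank $J$ and runs $m_J$. With probability $1-\kappa$ it takes $J=med$. With probability $\kappa$ it draws $J$ from the spike distribution.

\begin{theorem}\label{thm:rand}
For every $n$ and every entrance fee function $e$, \textsc{Median-Spike} is universally strategyproof and has total cost ratio at most $2-\frac1{r_e}$. In particular, its ratio never exceeds $2$.
\end{theorem}
\begin{proof}
The distribution of $J$ does not depend on the reports, so the mechanism is universally strategyproof.

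Fix $\mathbf x$ and a location $o$ with finite fee, and use the notation of Lemma~\ref{lem:int}. For $u\ge0$, call the $k_+(u)$ highest ranks and the $k_-(u)$ lowest ranks the two \emph{tails} at $u$. They are disjoint. Let $P_+(u)=\Pr[x_{(J)}>o+u]$ and $P_-(u)=\Pr[x_{(J)}<o-u]$ be the probabilities that $J$ lies in them. Averaging Lemma~\ref{lem:int} over $J$ gives
\begin{equation}\label{eq:avg}
\E\bigl[TC(\mathbf x,x_{(J)}^*)\bigr]-TC(\mathbf x,o)\le\int_0^\infty\Bigl(P_+(u)\,\varphi_u(k_+(u))+P_-(u)\,\varphi_u(k_-(u))\Bigr)du .
\end{equation}
Consider one tail, of size $k$ and probability $P$.

\smallskip\noindent
\textbf{Case 1:} the tail does not contain $med$. Then $k\le n/2$ and $P=\kappa F(k)$. Since $\varphi_u(k)\le2(n-k)$, we get $P\varphi_u(k)\le\kappa k$.

\smallskip\noindent
\textbf{Case 2:} the tail contains $med$. Then $q:=n-k\le k$ and $P=1-\frac{\kappa q}{2k}$. If $u\ge b$, then $P\varphi_u(k)\le0\le\kappa k$. If $u<b$, then $P\varphi_u(k)=2q-\kappa q^2/k$, and
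\[
\kappa k+(1-\kappa)n-P\varphi_u(k)=(1-\kappa)(k-q)+\kappa\,\frac{(k-q)^2}{k}\ge0 .
\]

At most one tail contains $med$. So the integrand in \eqref{eq:avg} is at most $\kappa(k_+(u)+k_-(u))$, plus an extra $(1-\kappa)n$ when $u<b$. The first part integrates to $\kappa\sum_i|x_i-o|$. The extra part is zero if $r_e=+\infty$. Otherwise $b\le(r_e-1)e(o)$, and the extra part integrates to $nb/r_e\le\kappa n\,e(o)$.

Hence the right-hand side of \eqref{eq:avg} is at most $\kappa\,TC(\mathbf x,o)$. As $o$ was arbitrary, the ratio is at most $1+\kappa=2-\frac1{r_e}$.
\end{proof}

The analysis is tight for even $n$. Let the fee be $d$ at $0$ and $d+1$ elsewhere, and take the profile $\pf{-1-\epsilon}{1+\epsilon}$. Each agent's optimal location is her own position, so the ratio tends to $\frac{d+2}{d+1}=2-\frac1{r_e}$ as $\epsilon\to0$.

If the fee is $0$ at $\pm1$ and $+\infty$ elsewhere, no randomized strategyproof mechanism for two agents has ratio below $2$ \cite[Theorem 5]{ma}; see also \cite{ffg}. By Lemma~\ref{lem:group} the same holds for every even $n$. Together with Theorem~\ref{thm:rand}, this shows that \emph{the optimal randomized ratio over all entrance fee functions and all $n$ is exactly $2$}. For finite max-min ratios we have the following bounds.

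\begin{theorem}\label{thm:randlb}
Let $1<\alpha<\infty$ and let $n$ be even. For the fee function $e_\alpha$, the total cost ratio is
\begin{enumerate}
\item[(a)] at least $2-\frac2{\alpha+1}$ for every universally strategyproof mechanism;
\item[(b)] at least $\frac{3\alpha}{2\alpha+1}$ for every randomized strategyproof mechanism.
\end{enumerate}
\end{theorem}
\begin{proof}
Total costs are again in units of $n/2$.

(a) Both $\pf{-1}\epsilon$ and $\pf{-\epsilon}1$ have optimum $2d+1+\epsilon$. By the proof of Theorem~\ref{thm:det}, a deterministic strategyproof mechanism pays at least $2d+3-\epsilon$ on one of them. So it pays at least $4d+4$ on the two together. A lottery over such mechanisms therefore pays at least $2d+2$ in expectation on one of the two profiles. Letting $\epsilon\to0$ gives the ratio $\frac{2d+2}{2d+1}=2-\frac2{\alpha+1}$.

(b) We adapt the two-profile argument that \cite{pt} uses for the maximum cost. Every location $\ell$ satisfies $\cost(-\frac13,\ell)+\cost(\frac13,\ell)\ge2(d+1)$. By symmetry, assume that the expected cost at $-\frac13$ is at least $d+1$ on the profile $\pf{-\frac13}{\frac13}$. By Lemma~\ref{lem:group}, the expected cost at $-\frac13$ is also at least $d+1$ on $\pf{-1}{\frac13}$. The function $\cost(\cdot,\ell)$ is convex, and $-\frac13$ is the midpoint of $-1$ and $\frac13$. So the expected total cost of $\pf{-1}{\frac13}$ is at least $2d+2$. The location $-1$ has total cost $2d+\frac43$, and $\frac{2d+2}{2d+4/3}=\frac{3\alpha}{2\alpha+1}$.
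\end{proof}

By (a), the guarantee of \textsc{Median-Spike} is within an additive $1/r_e$ of the best that universally strategyproof mechanisms can offer at a given $r_e$. The bound in (b) exceeds that of \cite[Theorem 6]{ma} for every $\alpha>1$.

\section{Egalitarian Version with One Facility}\label{sec:mc}

The mechanism $m_1$ has maximum cost ratio at most $\max\{2,3-\frac2{r_e}\}$, and this is known to be optimal among deterministic mechanisms for $r_e\le2$ \cite[Theorems 7 and 8]{ma}. We show that it is optimal in the remaining range as well.

\begin{theorem}\label{thm:mc}
Let $2\le\alpha<\infty$ and $n\ge2$. For the fee function $e_\alpha$, every deterministic strategyproof mechanism has maximum cost ratio at least $3-\frac2\alpha$. This holds even if positions and reports are restricted to $[-2,2]$.
\end{theorem}
\begin{proof}
Suppose that $f$ has ratio $\gamma<3-\frac2\alpha$. Since $(\alpha-1)(\alpha-2)\ge0$, we have $\gamma<\alpha$. Fix $0<\epsilon<1$. By Lemma~\ref{lem:side} and symmetry, we may assume that $\ell:=f\pf{-2+\epsilon}\epsilon\ne-1$.

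On $\pf{-1}{-1}$ the optimum is $d$, and every location other than $-1$ costs at least $d+1=\alpha d$. Hence $f\pf{-1}{-1}=-1$. The location $-1$ is the only minimizer of $\cost(-2+\epsilon,\cdot)$, so Lemma~\ref{lem:group} gives $f\pf{-2+\epsilon}{-1}=-1$. Applying Lemma~\ref{lem:group} to the second group yields
\[
\cost(\epsilon,\ell)\le\cost(\epsilon,-1)=d+1+\epsilon .
\]
Every negative location other than $-1$ violates this inequality, so $\ell\ge0$. Then $\ell+e_\alpha(\ell)\ge d+1$, and the first group pays at least $d+3-\epsilon$. The location $-1$ has maximum cost $d+1+\epsilon$. Letting $\epsilon\to0$ gives $\gamma\ge\frac{d+3}{d+1}=3-\frac2\alpha$, a contradiction. All profiles used, including the one in the proof of Lemma~\ref{lem:side}, lie in $[-2,2]^n$.
\end{proof}

\section{Mechanisms with Two Facilities}\label{sec:two}

\subsection{Utilitarian Version with Two Facilities}

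The Proportional mechanism opens one facility at a uniformly random agent. It opens the other at an agent drawn with probability proportional to her distance from the first. Lu et al.\ \cite{lu} prove that, without fees, it is strategyproof and has total cost ratio at most $4$ in every metric space. We first adapt it, together with their incentive argument, to slowly varying fees.

For $i,j\in N$, including $i=j$, let $w_{ij}=|x_i-x_j|+e(x_i)+e(x_j)$. The mechanism \textsc{Fee-Proportional} draws $i$ uniformly, draws $j$ with probability proportional to $w_{ij}$, and outputs $(x_i,x_j)$. If $w_{ij}=0$ for all $j$, it takes $j=i$.

\begin{proposition}\label{prop:lip}
Let $e$ be finite with $|e(x)-e(y)|\le\lambda|x-y|$ for all $x,y$, where $\lambda\le1$. Then \textsc{Fee-Proportional} is strategyproof and has total cost ratio at most $4+3\lambda$.
\end{proposition}
\begin{proof}
Consider an agent $h$ at $x$ who reports $y$. Since $\lambda\le1$, her least possible cost is $e(x)$. Call her cost minus $e(x)$ her regret, and condition on $i$. If $i=h$, the truth gives her regret $0$. So let $i\ne h$, and put
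\[
s=\cost(x,x_i)-e(x),\qquad \delta=\cost(x,y)-e(x)\ge0 .
\]
We may assume $s>0$. Let $w$ and $w'$ be the values of $w_{ih}$ under the reports $x$ and $y$. Then $s\le w$, and $w'\le w+\delta$ by the triangle inequality. These two facts give
\begin{equation}\label{eq:lip}
w'\min\{s,\delta\}\ge s\max\{w'-w,0\}.
\end{equation}
Indeed, if $w'>w$, then both $w's$ and $w'\delta$ are at least $s(w'-w)$.

Let $W=\sum_{j\ne h}w_{ij}$, and let $\tau\in[0,s]$ be her truthful expected regret. If $W+w'=0$, lying gives her regret $s\ge\tau$. Otherwise her expected regret after lying is
\[
\frac{\tau(W+w)+w'\min\{s,\delta\}}{W+w'}\ge\frac{\tau(W+w)+\tau(w'-w)}{W+w'}=\tau
\]
by \eqref{eq:lip}. This proves strategyproofness.

For the ratio, we may assume $\sum_jw_{ij}>0$ for all $i$, as otherwise the total cost is zero. Let $o_h$ be the facility that agent $h$ uses in an optimal solution. For an integer $t\ge2$, form a metric tree by attaching to the line, at each $x_h$, $t$ segments of length $e(x_h)$. Place one copy of agent $h$ at the tip of each of these segments. Distinct copies of $i$ and $j$ are then at distance $w_{ij}$, also when $i=j$.

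Run Proportional on this tree. As $t\to\infty$, the distribution of the pair $(i,j)$ whose copies it selects converges to that of \textsc{Fee-Proportional}. At least $t-2$ copies of each $h$ pay $\min\{w_{hi},w_{hj}\}=\cost(x_h,(x_i,x_j))+e(x_h)$. The optimum on the tree is at most $t\sum_h(|x_h-o_h|+e(x_h))$. Apply the bound $4$ of \cite{lu}, divide by $t$, and let $t\to\infty$. This gives
\[
\E\bigl[TC(\mathbf x,(x_i,x_j))\bigr]\le\sum_h\bigl(4|x_h-o_h|+3e(x_h)\bigr)\le\sum_h\bigl((4+3\lambda)|x_h-o_h|+3e(o_h)\bigr),
\]
which is at most $(4+3\lambda)\,OPT_{tc}$.
\end{proof}

\noindent
\textbf{Lower bound for randomized mechanisms.}
For general fees no constant ratio is possible. Like the constant lower bound of \cite{mapeng} for the classical model, our instance has blocks of co-located agents and a distant position. The new ingredient is a block that is almost indifferent between two cheap locations that lie far apart.

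\begin{theorem}\label{thm:two}
Let $K\ge2$ be an integer, let $n\ge2K^3$, and let $8K^5\le\alpha\le+\infty$. There is an entrance fee function with $r_e=\alpha$ for which every randomized strategyproof two-facility mechanism has total cost ratio at least $K/138$. The same bound holds for four candidate locations without fees. Hence the best ratio is $\Omega(\min\{n^{1/3},r_e^{1/5}\})$ at max-min ratio $r_e$, and $\Omega(n^{1/3})$ with candidate locations.
\end{theorem}

We first describe the instance. Let $T=K^2+3$ and $Z=\{0,2,3,T\}$. The fee is $d$ on $Z$ and $H$ elsewhere, where
\begin{equation}\label{eq:fees}
0\le d\le\frac1{4K^3},\qquad T+d\le H\le+\infty .
\end{equation}
To obtain $r_e=\alpha$, take $H=T+1\le2K^2$ and $d=H/\alpha$. For candidate locations, take $d=0$ and $H=+\infty$.

Let $p=\frac{T+3}2-\frac1{16}$. An agent at $p$ likes the location $3$ best, and pays only $\frac18$ more at $T$. For $x\in Z\cup\{p\}$, define the \emph{regret}
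\[
R_x(\bm\ell)=\cost(x,\bm\ell)-d-\dist(x,Z)\ge0 .
\]
The regrets of single locations are listed below. The regret of a pair is the smaller of its two entries.
\[
\begin{array}{c|ccccc}
\text{location}&R_0&R_2&R_3&R_p&R_T\\\hline
0&0&2&3&3&T\\
2&2&0&1&1&T-2\\
3&3&1&0&0&T-3\\
T&T&T-2&T-3&1/8&0\\
\text{outside }Z&\ge T&\ge T&\ge T&\ge3&\ge T
\end{array}
\]

\begin{lemma}\label{lem:four}
Every pair of locations satisfies
\begin{align}
R_2&\le1+8R_p+R_0,\label{eq:a}\\
R_p&\le\tfrac18+R_0+3R_T/K^2,\label{eq:b}\\
R_3&\le3(R_2-1)+4R_p+4R_0,\label{eq:c}\\
1&\le R_0+R_2+R_3.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
The triangle inequality gives $R_2\le R_0+2$ and $R_p\le R_3\le R_0+3$.

If $3$ is open, then $R_2\le1$. Otherwise $R_p\ge\frac18$, and so $R_2\le R_0+2\le1+8R_p+R_0$. This proves \eqref{eq:a}.

If $T$ is open, then $R_p\le\frac18$. Otherwise $R_T\ge T-3=K^2$, and so $R_p\le R_0+3\le R_0+3R_T/K^2$. This proves \eqref{eq:b}.

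If $0$ is not open, then $R_0\ge2$, and the right-hand side of \eqref{eq:c} is at least $4R_0-3\ge R_0+3\ge R_3$. If $0$ is open, then $(R_2,R_3,R_p)$ equals
\[
(0,1,1),\qquad(1,0,0),\qquad(2,3,\tfrac18)\qquad\text{or}\qquad(2,3,3),
\]
according as the other facility is at $2$, at $3$, at $T$, or anywhere else. Each triple satisfies \eqref{eq:c}.

Finally, one of the locations $0,2,3$ is not open, and the corresponding regret is at least $1$. This proves \eqref{eq:d}.
\end{proof}

The proof of the theorem rests on one profile, with a large block of agents at $0$, a medium block at $2$ and a small block at $p$. The large block holds one facility at $0$. The medium block could obtain the location $3$ by reporting it, and the small block could obtain $T$ by reporting it. To prevent both lies, the mechanism must often open $3$. But then a small block that is really at $3$ can obtain that location by reporting $p$, at the expense of the medium block.

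\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $k=\lfloor n/(2K^3)\rfloor\ge1$. Then $2K^3k\le n\le4K^3k$, and $nd\le k$ by \eqref{eq:fees}. Split the agents into blocks $A,B,C$ with
\[
|C|=k,\qquad|B|=Kk,\qquad|A|=n-(K+1)k\ge K^3k .
\]
Let $f$ be strategyproof with finite ratio $\gamma$, and put $\delta=\gamma/K$. Write $\E_{u,v}$ for the expectation over the outcome of $f$ when $A$ reports $0$, $B$ reports $u$ and $C$ reports $v$. Regrets are at most costs, so for the profiles below
\begin{equation}\label{eq:apx}
\E_{u,v}\bigl[K^3R_0+KR_u+R_v\bigr]\le\gamma\cdot OPT_{tc}/k .
\end{equation}
We bound each optimum by one pair of locations, recalling that the fees contribute $nd\le k$:
\[
\begin{array}{c|c|c|l}
(u,v)&\text{pair}&\text{bound on }OPT_{tc}/k&\text{consequence of \eqref{eq:apx}}\\\hline
(3,3)&(0,3)&1&\E_{3,3}[R_3]\le\delta\\
(2,3)&(0,2)&2&\E_{2,3}[R_0+R_2]\le2\delta\\
(2,T)&(0,T)&1+2K\le3K&\E_{2,T}[R_0+3R_T/K^2]\le9\delta\\
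(2,p)&(0,2)&p-1\le K^2&\E_{2,p}[R_0]\le\delta\\
(3,p)&(0,3)&p-2\le K^2&\E_{3,p}[R_0]\le\delta
\end{array}
\]
We now apply Lemma~\ref{lem:group} four times.

First, block $C$ at $p$ may report $3$ while $B$ reports $3$. Since $R_p\le R_3$,
\[
\E_{3,p}[R_p]\le\E_{3,3}[R_p]\le\delta .
\]
Second, block $B$ at $2$ may report $3$ while $C$ reports $p$. With \eqref{eq:a},
\[
\E_{2,p}[R_2]\le\E_{3,p}[R_2]\le1+8\delta+\delta=1+9\delta .
\]
Third, block $C$ at $p$ may report $T$ while $B$ reports $2$. With \eqref{eq:b},
\[
\E_{2,p}[R_p]\le\E_{2,T}[R_p]\le\tfrac18+9\delta .
\]
Fourth, block $C$ at $3$ may report $p$ while $B$ reports $2$. With \eqref{eq:c} and the last two bounds,
\[
\E_{2,3}[R_3]\le\E_{2,p}[R_3]\le27\delta+4\bigl(\tfrac18+9\delta\bigr)+4\delta=\tfrac12+67\delta .
\]
On the other hand, \eqref{eq:d} gives $\E_{2,3}[R_3]\ge1-2\delta$. Hence $69\delta\ge\frac12$, that is, $\gamma\ge K/138$. The asymptotic statements follow by taking the largest admissible $K$.
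\end{proof}

\subsection{Egalitarian Version with Two Facilities}

The mechanism that outputs $(x_{(1)}^*,x_{(n)}^*)$ is strategyproof and has maximum cost ratio at most $\max\{2,3-\frac2{r_e}\}$ \cite[Propositions 2 and 6]{ma}. A matching lower bound for $r_e\ge2$ follows from Theorem~\ref{thm:mc} by the usual device of adding a remote agent \cite{pt}.

\begin{proposition}\label{prop:mc2}
Let $2\le\alpha<\infty$ and $n\ge3$. There is an entrance fee function with $r_e=\alpha$ for which every deterministic strategyproof two-facility mechanism has maximum cost ratio at least $3-\frac2\alpha$.
\end{proposition}
\begin{proof}
Let $d=1/(\alpha-1)$ and $M=10(d+3)$. Modify $e_\alpha$ by lowering the fee at $M$ to $d$. Suppose that $f$ has ratio $\gamma<3-\frac2\alpha$. Fix agent $n$ at $M$ and let the other agents range over $[-2,2]$.

The optimum is at most the one-facility optimum of the first $n-1$ agents under $e_\alpha$, which lies between $d$ and $d+3$. So every agent pays less than $3(d+3)$. The facility used by agent $n$ is then too far away to serve any other agent, and the remaining facility is not at $M$. The location of the remaining facility defines a strategyproof one-facility mechanism for $e_\alpha$ on $[-2,2]^{n-1}$ with ratio at most $\gamma$. This contradicts Theorem~\ref{thm:mc}.
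\end{proof}

\section{Conclusions and Future Work}\label{sec:con}

Over all entrance fee functions, the best randomized total cost ratio is $2$ for one facility, and it grows polynomially with $n$ for two. The deterministic ratios $3-\frac4{r_e+1}$ for the one-facility total cost and $\max\{2,3-\frac2{r_e}\}$ for the maximum cost cannot be improved as functions of $r_e$.

Three questions remain. What is the exact randomized one-facility ratio for the total cost at a finite $r_e>1$? Does some randomized two-facility mechanism achieve total cost ratio $o(n)$ for all fee functions, or a ratio that depends only on $r_e$? Finally, the fee function of Theorem~\ref{thm:two} is discontinuous, and the proof uses this. We do not know whether a constant ratio is possible for Lipschitz constants greater than $1$.

\begin{thebibliography}{10}

\bibitem{ffg} M.~Feldman, A.~Fiat, and I.~Golomb. On voting and facility location. In \emph{EC}, pages 269--286, 2016.

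\bibitem{ft} D.~Fotakis and C.~Tzamos. On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation}, 2(4), 2014.

\bibitem{jia} J.~Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.

\bibitem{lu} P.~Lu, X.~Sun, Y.~Wang, and Z.~A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, pages 315--324, 2010.

\bibitem{mapeng} M.~Ma and B.~Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.

\bibitem{ma} M.~Ma, M.~Xiao, T.~Bai, and B.~Khoussainov. Facility location games beyond single-peakedness: the entrance fee model. arXiv:2204.11282, revised version. The earlier version is titled \emph{Facility location with entrance fees}; a conference version appeared in \emph{AAAI} 2023.

\bibitem{moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

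\bibitem{pt} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. In \emph{EC}, pages 177--186, 2009.

\bibitem{tang} Z.~Tang, C.~Wang, M.~Zhang, and Y.~Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.

\bibitem{walsh} T.~Walsh. Strategy proof mechanisms for facility location at limited locations. arXiv:2009.07982, 2020.

\end{thebibliography}

\appendix
\section{The Ratio $2-\frac{2}{r_e+1}$ Is Not Achievable for $r_e$ Close to $1$}

The following shows that the bound in Theorem~\ref{thm:rand} cannot be replaced by the one listed in the earlier version of \cite{ma}.

\begin{proposition}
Let $n$ be even and let $\alpha>1$ be sufficiently close to $1$. There is an entrance fee function with $r_e=\alpha$ for which every randomized strategyproof one-facility mechanism has total cost ratio greater than $2-\frac2{\alpha+1}$.
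\end{proposition}
\begin{proof}
Write $\alpha=1+\eta^3$ with $\eta>0$ small. Let the fee be $1/\eta$ on $S=\{-1,0,1\}$ and $1/\eta+\eta^2$ elsewhere. Suppose that a strategyproof mechanism has ratio at most $2-\frac2{\alpha+1}$, and hence at most $1+\eta^3/2$.

Consider a profile $\pf xy$ with $-1\le x<y\le1$. Assume that $[x,y]$ contains one point $s\in S$ and is at distance at least $\eta$ from the other two. The average cost of a location $\ell$ is $\frac{y-x}2+\dist(\ell,[x,y])+e(\ell)$. Its minimum is attained at $s$ and is at most $1+1/\eta$. So the output $\ell$ satisfies
\[
\E[\dist(\ell,[x,y])]+\eta^2\Pr[\ell\notin S]\le\eta^2(1+\eta)/2 .
\]
Using Markov's inequality for the points of $S\setminus\{s\}$, we obtain
\begin{equation}\label{eq:half}
\E[\dist(\ell,[x,y])]\le\eta^2,\qquad\Pr[\ell\ne s]\le\tfrac12+2\eta .
\end{equation}

Let $D_{x,y}(t)=\E|\ell-t|$ on the profile $\pf xy$, and let $a=1-\eta$. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to $O(\eta)$. Fees differ by at most $\eta^2$, so Lemma~\ref{lem:group} holds for expected distances up to this error.

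By \eqref{eq:half}, $D_{\eta,1}(1)\lesssim\frac12$. On $\pf\eta a$ the second group may report $1$, so $D_{\eta,a}(a)\lesssim\frac12$. The triangle inequality then gives $D_{\eta,a}(\eta)\gtrsim\frac12$. The first group may report $-\frac12$, so $D_{-1/2,a}(0)\gtrsim\frac12$. Every $\ell\in\R$ satisfies
\[
|\ell+\tfrac12|\ge\tfrac12+3|\ell|-2\cdot\mathbf 1[\ell\ne0]-2\,\dist(\ell,[-\tfrac12,a]),
\]
as one checks on $\ell<-\frac12$, on $-\frac12\le\ell<0$, at $\ell=0$ and on $\ell>0$. With \eqref{eq:half}, this yields $D_{-1/2,a}(-\frac12)\gtrsim1$. The first group at $-\frac12$ may report $-a$, so $D_{-a,a}(-\frac12)\gtrsim1$. The mirror argument gives $D_{-a,a}(\frac12)\gtrsim1$.

However, every $\ell\in\R$ satisfies
\[
|\ell+\tfrac12|+|\ell-\tfrac12|\le1+\mathbf 1[\ell\ne0]+2\,\dist(\ell,[-a,a]).
\]
So \eqref{eq:half} gives $D_{-a,a}(-\frac12)+D_{-a,a}(\frac12)\lesssim\frac32$, a contradiction for small $\eta$.
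\end{proof}

\end{document}
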